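# Certifiable Optimal Fusion under Unknown Correlations: A Sharp Transition at $N=n$ for Gaussian Random Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a sharp threshold for the optimality of Covariance Intersection (CI), the convex relaxation that distributed Kalman filters use to fuse $N$ estimates of an $n$-dimensional state under unknown correlations. CI is known to be optimal for $N=2$ and can fail for $N=3$. We consider information matrices that are independent traceless Gaussian perturbations of the identity, and let $n\to\infty$. If $N\le n$, then with probability tending to one CI returns the ellipsoid of least trace (or volume) around the intersection of the input ellipsoids. In that case no fusion rule, linear or not, guarantees a covariance bound of lower cost. If $N\ge n+1$ and $\log N=o(n)$, then with probability tending to one the CI bound can be shrunk in every direction. The transition therefore takes a single estimate. The proof studies the real zeros of up to $n-1$ random quadratic forms. For arbitrary rational data, we also prove that deciding whether the relaxation is exact is complete for the existential theory of the reals.

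## I. Introduction

Covariance Intersection (CI) [1] is the standard way of fusing estimates whose correlations are unknown. It only needs the local covariances, and it never understates the error. However, two questions remain once a node has several neighbours. First, whether another rule could guarantee a smaller error. Second, whether the convex program behind CI solves the geometric problem that it relaxes.

Regarding fusion, CI is the optimal linear rule for two estimates [2], [3]. Recent works extend this to partial estimates [4] and to split covariances [5], still for two inputs. For more inputs, Ajgl and Straka [6] showed that CI can be suboptimal. These results do not tell whether failure is typical, nor how many estimates it takes.

Regarding the relaxation, the CI family contains the tight outer ellipsoids of the intersection of two concentric ellipsoids [7]. For $N$ ellipsoids, a loss of at most order $\log N$ follows from [8], and exact copositive formulations are given in [9]. Sebastián, Montijano and Sagüés [10] build a distributed Kalman filter on this relaxation and propose that each node certify its optimality online. Their test is positive more than 95% of the time in their time-triggered experiments. It concerns the longest vector of the intersection, and Section VII shows that it does not imply that the trace is minimal. Their work raises the question that we address: when is the relaxation really exact?

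Our main contribution is *the exact number of estimates at which CI stops being optimal* in a Gaussian ensemble of equally informative estimates. As $n\to\infty$, with high probability, CI is *optimal among all fusion rules* for $N\le n$ and *improvable in every direction* for $n+1\le N\le e^{o(n)}$. Besides, we give a necessary and sufficient certificate of exactness, and prove that deciding whether it exists is *$\exists\mathbb R$-complete* for arbitrary data. The results concern one fusion step. They decide whether there is a loss, and do not estimate its size.

The closest mathematical work concerns the existence of a real solution of a random system. Barvinok and Rudelson [11] give a checkable condition that holds for order $\sqrt n$ random quadratic equations. Subag [12] reaches $n-1$ homogeneous Gaussian equations by a second moment argument. We need more than existence: the solutions must carry a measure with prescribed second moments, and these moments depend on the equations. The recently established threshold for fitting an ellipsoid to random points [13], [14] is a different problem, on the scale $n^2$.

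## II. Problem formulation

A node holds $N\ge2$ estimates $\bar x_j=x+e_j$ of an unknown $x\in\mathbb R^n$. It knows matrices $S_j\succ0$ such that $\mathrm E[e_j]=0$ and $\mathrm E[e_je_j^T]\preceq S_j^{-1}$. Every joint law of the errors with these properties is *admissible*.

**Definition 1.** A fusion rule is any measurable function $\hat x$ of the estimates. A matrix $P$ is a *consistent bound* for it if $\mathrm E[(\hat x-x)(\hat x-x)^T]\preceq P$ for every $x$ and every admissible law.

**Definition 2.** The intersection of the ellipsoids is $\mathcal F=\{z: z^TS_jz\le1\ \forall j\}$. A matrix $P\succ0$ *covers* $\mathcal F$ if $z^TP^{-1}z\le1$, or equivalently $zz^T\preceq P$, for all $z\in\mathcal F$.

Fix $p\in\{1,2\}$ and the corresponding cost, $J_1(P)=\log\det P$ or $J_2(P)=\operatorname{Tr}P$. CI chooses weights $\lambda^*$ in the probability simplex that minimise $J_p\big((\sum_j\lambda_jS_j)^{-1}\big)$, and returns
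$$
S^*=\sum_j\lambda_j^*S_j,\qquad P^*=(S^*)^{-1},\qquad \hat x^*=P^*\sum_j\lambda_j^*S_j\bar x_j .
$$
For $p=2$ this is the outer Löwner–John relaxation of [10]. The function $S\mapsto J_p(S^{-1})$ is strictly convex with gradient $-S^{-p}$. Hence $S^*$ is unique, and $X^*=(P^*)^p$ satisfies
$$
\operatorname{Tr}\big(X^*(S_j-S^*)\big)\le0,\quad\text{with equality if }\lambda_j^*>0. \tag{1}
$$

**Definition 3.** CI is *exact* if $P^*$ has the least cost among the matrices that cover $\mathcal F$. It is *optimal* if $P^*$ has the least cost among the consistent bounds of all fusion rules. It is *loose* if $(1-\eta)P^*$ is a consistent bound for $\hat x^*$ for some $\eta>0$.

Let $\mathbb S$ be the space of traceless symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)$ and dimension $d=(n-1)(n+2)/2$. We write $|\cdot|$ for the norm of vectors, $\|\cdot\|$ for the Frobenius norm of matrices and tensors, and $\|\cdot\|_{op}$ for the operator norm.

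**Definition 4.** Fix $0<\sigma_-\le\sigma_+<1$. In the *Gaussian ensemble*,
$$
S_j=I+\sigma_jB_j/\sqrt{2n},
$$
where the $\sigma_j\in[\sigma_-,\sigma_+]$ are deterministic and the $B_j$ are independent standard Gaussian vectors of $\mathbb S$.

All these matrices have trace $n$ and independent uniform orientations. The spectrum of $S_j$ asymptotically fills $[1-\sigma_j,1+\sigma_j]$, so the perturbation is not small.

**Problem 1.** Find the values of $N$ for which CI is exact, and those for which it is optimal, in the Gaussian ensemble.

**Remark 1.** By a change of coordinates, the answer also applies to $S_0^{1/2}S_jS_0^{1/2}$ for any nominal $S_0\succ0$, with cost $\log\det P$ or $\operatorname{Tr}(S_0P)$.

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The symbols $O_P(1)$ and $o_P(1)$ denote boundedness and convergence to zero in probability. The constants $c,C>0$ do not depend on $n$ or $N$.

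Write $B(t)=\sum_jt_jB_j$. If $\log N=o(n)$, the following standard facts hold w.h.p. They follow from Gaussian concentration, the singular value bounds in [15], nets and union bounds.

- **(G1)** $\frac{1-\sigma_+}{2}I\preceq S_j\preceq2I$ for all $j$.
- **(G2)** For fixed $L$, $\|B(t)\|^2=(1+o(1))\,d\,|t|^2$ uniformly over all $t$ with at most $Ln$ nonzero entries. Note that there are only $e^{o(n^2)}$ supports.
- **(G3)** If $N\le n$, then $\|B(t)\|_{op}\le C\sqrt n\,|t|$ for all $t$.

## III. The transition at $N=n$

The solution of Problem 1 is the following theorem.

**Theorem 1.** *Consider the Gaussian ensemble, either cost, and any sequence $N=N(n)$.*

1. *If $2\le N\le n$, then w.h.p. CI is exact and optimal.*
2. *If $N\ge n+1$ and $\log N=o(n)$, then w.h.p. CI is loose, and so it is neither exact nor optimal.*

We first give an overview. When all weights are positive, the CI ellipsoid touches $\mathcal F$ only where all the values $z^TS_jz$ agree. These are $N-1$ equations on a sphere of dimension $n-1$, which explains the second statement. The first one requires $X^*$ to be a nonnegative combination of the matrices $zz^T$ over the solutions. At $N=n$ the solutions are isolated points, and they must meet order $n^2$ moment conditions exactly.

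Section IV derives this condition. Section V constructs measures on the solutions and controls their moments in all directions at once. Section VI completes the proof.

## IV. Certifiable covariance bounding

The certificate is a form of John's contact condition [16]. Define the contact set $\mathcal C=\{z\in\mathcal F:z^TS^*z=1\}$.

**Proposition 1.** *Let $S_1,\dots,S_N\succ0$ be arbitrary.*

1. *Every consistent bound covers $\mathcal F$, and $P^*$ is consistent for $\hat x^*$. Hence exactness implies optimality.*
2. *CI is exact if and only if*
$$
X^*\in\operatorname{cone}\{zz^T:z\in\mathcal C\}. \tag{2}
$$
3. *If all weights are positive and (2) fails, then CI is not optimal.*
4. *If no $z\ne0$ makes $z^TS_jz$ constant over the indices with $\lambda_j^*>0$, then CI is loose.*

*Proof.* Let $z\in\mathcal F$. The errors $e_1=\dots=e_N=gz$ with $g\sim\mathcal N(0,1)$ are admissible. Draw $x=tz$ with $t\sim\mathcal N(0,\tau)$. The rule only observes $t+g$, so its averaged error matrix dominates the posterior covariance $\frac{\tau}{1+\tau}zz^T$. Letting $\tau\to\infty$, every consistent bound dominates $zz^T$.

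Next, $z^TS^*(\hat x^*-x)=\sum_j\lambda_j^*z^TS_je_j$ has $L^2$ norm at most
$$
h(z):=\sum_j\lambda_j^*\sqrt{z^TS_jz}\le\sqrt{z^TS^*z}.
$$
Thus $P$ is consistent for $\hat x^*$ whenever $h(z)^2\le z^TS^*PS^*z$ for all $z$. This proves statement 1. Equality in the display holds exactly when $z^TS_jz$ is constant on the support of $\lambda^*$, so statement 4 follows by compactness.

If $X^*=\sum_ac_az_az_a^T$ with $c_a\ge0$ and $z_a\in\mathcal C$, and $P$ covers $\mathcal F$, convexity gives
$$
J_p(P)-J_p(P^*)\ge\operatorname{Tr}\big(X^*(S^*-P^{-1})\big)=\sum_ac_a(1-z_a^TP^{-1}z_a)\ge0 .
$$
Suppose instead that (2) fails. The cone is closed, so there is a symmetric $Q$ with $\operatorname{Tr}(QX^*)>0$ and $z^TQz\le0$ on $\mathcal C$. Subtracting a small multiple of $I$ makes the last inequality strict. For small $\epsilon>0$, the matrix $(S^*+\epsilon Q)^{-1}$ covers $\mathcal F$ by compactness, and its cost is lower. This proves statement 2.

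If all weights are positive, then $\mathcal C$ is the part of $\{z^TS^*z=1\}$ where $h=1$. By compactness, $h(z)^2\le z^T(S^*-\epsilon Q)z$ for all $z$ when $\epsilon$ is small. Hence $P^*-\epsilon P^*QP^*$ is consistent and has lower cost. ∎

The next result holds in every dimension, and lets a node rule out optimality by counting its weights.

**Proposition 2.** *Suppose that $(S_1,\dots,S_N)$ has a density, either on the symmetric matrices or on those of trace $n$. Almost surely, if the $S_j$ are positive definite and more than $n$ weights are positive, then CI is loose.*

*Proof.* By Proposition 1, it suffices to show that $n+1$ given forms almost surely agree at no unit vector. By absolute continuity we may take their $n$ differences to be independent standard Gaussian matrices. The sphere has an $\epsilon$-net with $O(\epsilon^{-(n-1)})$ points. If the differences have bounded norm and a common zero, then all of them are $O(\epsilon)$ at some point of the net. This has probability $O(\epsilon^{-(n-1)}\epsilon^n)$, which vanishes as $\epsilon\to0$. ∎

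For arbitrary data, a complete test of exactness is as hard as deciding the solvability of polynomial equations over the reals.

**Theorem 2.** *For rational $S_1,\dots,S_N\succ0$, deciding whether CI is exact is $\exists\mathbb R$-complete. Deciding whether it is optimal is $\exists\mathbb R$-hard.*

*Proof.* For membership, guess weights, the corresponding inverse matrix, and a representation (2) with at most $n(n+1)/2$ terms. The convexity argument above shows that such weights are automatically minimisers.

For hardness, take a system of rational quadratic equations in $y_1,\dots,y_m$ whose real solutions all lie in the unit ball. Its feasibility is $\exists\mathbb R$-hard, because feasibility within the ball is [17], and a slack variable turns the ball into an equation.

Put $y_0=1$. For each of the $r$ pairs $0\le i\le j\le m$, introduce a block $v\in\mathbb R^4$ that stands for $(y_i,y_j,y_iy_j,1)/2$. Add three scalar variables $g,h,z_0$. Consider the homogeneous linear relations $\ell=0$ which state that:

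- entries standing for the same $y_i$ agree;
- entries standing for $1$ equal $g/2$;
- the original equations hold when written in the third entries.

With $\epsilon=2^{-r}$, take the traceless quadratic forms
$$
v_1v_2-v_3v_4\ \ (\text{each block}),\qquad z_0\ell\ \ (\text{each relation}),\qquad z_0h,\qquad g^2-(1-\epsilon)h^2-\epsilon z_0^2 .
$$
For the matrix $A$ of each form, include the two inputs $I\pm\delta A$, where the rational $\delta>0$ keeps them positive definite. All inputs have the trace of $I$. Hence $S^*=I$, uniform weights are minimisers, and $\mathcal C$ is the set of unit common zeros. By Proposition 1, exactness and optimality are both equivalent to (2).

If (2) holds, some zero has $z_0\ne0$. It satisfies all the relations, $h=0$ and $g\ne0$. Scaling to $g=1$ gives a solution of the system.

Conversely, take a solution, set $g=1$, and multiply its blocks by independent fair signs. If all signs are positive, set $h=0$ and $z_0=\pm\epsilon^{-1/2}$. Otherwise set $z_0=0$ and $h=\pm(1-\epsilon)^{-1/2}$. The last sign is again fair. This random vector is always a common zero. Its second moment is block diagonal, with entry $1$ for $g,h,z_0$ and $vv^T$ for each block.

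Since $|v|\le1$, the remainder $I_4-vv^T$ is positive semi-definite, and it is orthogonal to the form $v_1v_2-v_3v_4$. A positive semi-definite matrix orthogonal to one form is a sum of matrices $zz^T$ over zeros of that form [18]. Padded with zero entries, these vectors are common zeros of all the forms. This yields (2). ∎

## V. Zeros of random quadratic forms

In this section $A_0,A_1,\dots,A_K$ are independent standard Gaussian vectors of $\mathbb S$, with $1\le K\le n-1$. Define
$$
Z=\{|z|=1: z^TA_jz=0,\ 1\le j\le K\},\qquad \mathcal L=\{Q\in\mathbb S:\langle Q,A_j\rangle=0,\ 1\le j\le K\},
$$
$$
\phi(z)=nzz^T-I,\qquad \hat\phi=\phi/\sqrt{n(n-1)},\qquad f_j=\langle A_j,\hat\phi\rangle,\qquad f=(f_1,\dots,f_K).
$$
On the sphere $\|\hat\phi\|=1$, and $\phi(Z)\subset\mathcal L$. For $Q\in\mathbb S$ we write $q=\langle Q,\phi\rangle$.

Let $\mu$ be the uniform probability on the sphere. Then $\int\hat\phi\,d\mu=0$ and $\int\hat\phi\otimes\hat\phi\,d\mu=\mathrm{Id}/d$. The symbol $\iint$ averages over independent $y,z\sim\mu$, and
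$$
\rho=y^Tz,\qquad s=\sqrt n\,\rho,\qquad \xi=\langle\hat\phi(y),\hat\phi(z)\rangle=\frac{s^2-1}{n-1}.
$$
The moments of $s$ converge to those of a standard Gaussian, so $\iint|\xi|^k\le C_kn^{-k}$.

### A. Weights that concentrate near the zeros

Let $\Pi_z$ be the projection of $\mathbb S$ onto $\{zv^T+vz^T:v\perp z\}$, a subspace orthogonal to $\hat\phi(z)$. For $0\le u\le u_*:=1-e^{-n}$ and $b\in\{0,4\}$, set
$$
U_{z,b}=u\,\hat\phi(z)\otimes\hat\phi(z)-\frac bn\Pi_z .
$$
Let $w_{u,b}(z)$ be the density of $\mathcal N(0,\mathrm{Id}-U_{z,b})^{\otimes K}$ with respect to the standard Gaussian law, evaluated at $(A_1,\dots,A_K)$. It has mean one, and
$$
w_{u,0}=(1-u)^{-K/2}\exp\Big(-\frac{u|f|^2}{2(1-u)}\Big).
$$
Thus $\nu_u=w_{u,0}\,\mu$ is a smoothed Leray measure of $Z$, a standard object in second moment arguments [19]. The weight with $b=4$ will cancel its bias.

**Lemma 1.** *Let $R_{bb'}=\mathrm E[w_{u,b}(y)w_{u,b'}(z)]$. Then $R_{00}=(1-u^2\xi^2)^{-K/2}$ and, for large $n$,*
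$$
\iint_{|s|>n^{1/8}}R_{bb'}\le e^{-cn^{1/4}}. \tag{3}
$$
*If $u=u_*$ and $|s|\le n^{1/8}$, then*
$$
R_{bb'}=1+\frac K{2n^2}\Big[(s^2-1)^2-2(b+b')s^2+bb'(s^2+1)\Big]+O\Big(\frac{1+s^8}{n^2}\Big). \tag{4}
$$

*Proof.* Gaussian integration gives $R_{bb'}=D^{-K/2}$ with $D=\det(\mathrm{Id}-U_{y,b}U_{z,b'})$. Put $a=b/n$ and $a'=b'/n$.

Each of $n-2$ orthonormal vectors $v\perp y,z$ gives the unit matrices $(yv^T+vy^T)/\sqrt2$ and $(zv^T+vz^T)/\sqrt2$. Their inner product is $\rho$, so they contribute a factor $1-aa'\rho^2$ to $D$. At each point there remain $\hat\phi$ and the matrix with $v$ in the plane of $y,z$. Their cross Gram matrix is
$$
\begin{pmatrix}\xi&\chi\\ \chi&\zeta\end{pmatrix},\qquad \chi^2=\frac{2n}{n-1}\rho^2(1-\rho^2),\qquad\zeta=1-2\rho^2 .
$$
Expanding the $2\times2$ determinant,
$$
D=(1-aa'\rho^2)^{n-2}\Big\{(1-u^2\xi^2)(1-aa'\zeta^2)+\chi^2\big[u(a+a')+u^2aa'(\chi^2-2\xi\zeta)\big]\Big\}.
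$$
This gives $R_{00}$, and a Taylor expansion gives (4).

The square bracket is nonnegative because $2aa'\le a+a'$. Hence $D\ge(1-16/n^2)^{n-1}(1-u^2\xi^2)$, and $R_{bb'}\le CR_{00}$. Moreover,
$$
1-u^2\xi^2\ge1-\xi^2\ge\frac{n(n-2)}{(n-1)^2}(1-\rho^4).
$$
The density of $\rho$ is at most $C\sqrt n(1-\rho^2)^{(n-3)/2}$. Since $K\le n-1$, its product with $R_{00}$ is at most
$$
C\sqrt n\,(1+\rho^2)^{-(n-3)/2}\,(1-u^2\xi^2)^{-1}.
$$
The last factor is at most $\min\{e^n,C/(1-\rho^2)\}$, whose integral over $[-1,1]$ is $O(n)$. On $\rho^2>n^{-3/4}$ the middle factor is at most $e^{-cn^{1/4}}$. This proves (3). ∎

The next lemma allows us to replace approximate zeros by exact ones.

**Lemma 2.** *For $b\in\{0,4\}$ and large $n$,*
$$
\mathrm E\int w_{u_*,b}(z)\,\mathbf 1\{\operatorname{dist}(z,Z)>e^{-n/8}\}\,d\mu\le e^{-cn}.
$$

*Proof.* Fix $z$. We must bound the probability of the event when the $A_j$ have covariance $\mathrm{Id}-U_{z,b}$. For $v\perp z$, write the $K$ forms at $z+v$ as $F+Gv+H(v,v)$.

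The entries of $F$ have variance at most $e^{-n}$. The $K\times(n-1)$ matrix $G$ has independent, identically distributed Gaussian entries of variance at least $2$. Since $K\le n-1$, each row is at distance at least $\sqrt K e^{-n/8}$ from the span of the others, except with probability $O(\sqrt ne^{-n/8})$. Therefore, with probability at least $1-e^{-cn}$, $G$ has a right inverse $G^+$ and
$$
|F|\le e^{-n/3},\qquad\|G^+\|_{op}\le e^{n/8},\qquad|H(v,v)|\le n^2|v|^2 .
$$
The map $v\mapsto-G^+(F+H(v,v))$ then sends the ball of radius $2e^{-5n/24}$ into itself. A Brouwer fixed point gives a common zero $z+v$, which we normalise. ∎

### B. Moments in all directions

The Laguerre generating function gives the Wiener chaos expansion
$$
w_{u,0}=\sum_{k\ge0}u^k\ell_k,\qquad \ell_k=\frac{(-1/2)^k}{k!}:\!|f|^{2k}\!:,\qquad \mathrm E[\ell_k(y)\ell_{k'}(z)]=\delta_{kk'}\beta_k\xi^{2k}.
$$
Here $:\cdot:$ denotes Wick ordering in $A_1,\dots,A_K$, and $\beta_k\le n^k$ is the $k$-th Taylor coefficient of $(1-t)^{-K/2}$. The key observation is that each moment of $\nu_u$ is almost a polynomial in $u$ of bounded degree.

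**Lemma 3.** *For every fixed $m\ge0$ and all $0\le u\le u_*$,*
$$
\mathrm E\Big\|\int\Big(w_{u,0}-\sum_{k\le m}u^k\ell_k\Big)\phi^{\otimes m}d\mu\Big\|^2\le\frac{C_m}n .
$$
*Besides, $Y=\int\ell_1\phi\,d\mu$ satisfies $\|Y\|=O_P(1)$.*

*Proof.* The left side equals $\iint(n(n-1)\xi)^m\sum_{k>m}\beta_k(u\xi)^{2k}$. The region $|s|>n^{1/8}$ is negligible by (3). Elsewhere $n\xi^2\le1/2$, so the integrand is at most $2n^{3m+1}|\xi|^{3m+2}$, whose average is $O(1/n)$. Finally, $\mathrm E\|Y\|^2=n(n-1)\frac K2\iint\xi^3\le C$. ∎

In particular,
$$
\nu_u(1)=1+o_P(1),\qquad\|\nu_u(\phi)-uY\|=o_P(1). \tag{5}
$$
Lemma 3 bounds a whole tensor. Hence it controls $\nu_u(q^m)$ for all unit $Q$ at once, including those that depend on the $A_j$.

**Lemma 4.** $\sup_{Q\in\mathbb S,\ \|Q\|=1}\nu_{u_*}(q^4)=O_P(1)$.

*Proof.* We prove the bound for small $u$ and then extrapolate. By (G3), w.h.p. the vector $f$ and its first two derivatives along every great circle have norm at most $C\sqrt n$. The Hessian of $u|f|^2/(2(1-u))$ on the sphere therefore has norm at most $Cnu/(1-u)$.

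The sphere has Ricci curvature $n-2$. By the Bakry–Émery criterion [20], there is a constant $u_0>0$ such that, for $u\le u_0$, the normalised measure $\bar\nu_u$ satisfies
$$
\operatorname{Var}(h)\le\frac2n\,\bar\nu_u(|\nabla h|^2).
$$
For centred $h$, applying this to $h^2$ and to $h$ gives $\|h\|_{L^4}^2\le\frac{10}n\|\nabla h\|_{L^4}^2$. Linear functions are centred because $\bar\nu_u$ is even. Summing over the rows of $Q$ yields $\||Qz|\|_{L^4}^2\le10/n$. Since $|\nabla q|\le2n|Qz|$, we obtain $\|q-\bar\nu_u(q)\|_{L^4}^2\le400$. With (5), $\sup_Q\nu_u(q^4)=O_P(1)$ for each fixed $u\le u_0$.

By Lemma 3, the quartic polynomial $\sum_{k\le4}u^k\int\ell_kq^4d\mu$ is $O_P(1)$ at five fixed points of $[0,u_0]$, uniformly in $Q$. By Lagrange interpolation, so are its coefficients. Applying Lemma 3 at $u_*$ concludes the proof. ∎

A lower bound on the variance needs more care, because $q$ vanishes on $Z$ when $Q$ is in the span of $A_1,\dots,A_K$.

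We use the iterated noncommutative Khintchine inequality [21], [22]. Let $T(Q,Q',g^1,\dots,g^r)$ be a multilinear form on spaces of dimension polynomial in $n$. A *flattening* is the matrix obtained by placing $Q$ on the row side, $Q'$ on the column side, and each other slot on either side. For a standard Gaussian $g$,
$$
\mathrm E\big\|:\!T(\cdot,\cdot,g,\dots,g)\!:\big\|_{op}\le C_r(\log n)^{r/2}\max_{\text{flattenings}}\|T\|_{op}. \tag{6}
$$
The cited inequality has independent $g^1,\dots,g^r$ on the left. The Wick version follows by conditioning on their sum and applying Jensen's inequality.

**Lemma 5.** *Uniformly over unit $Q\in\mathcal L$,* $\ \nu_{u_*}(q^2)\ge2+\langle Y,Q\rangle^2-o_P(1)$.

*Proof.* By Lemma 3, it suffices to study $T_k=\int\ell_kq^2d\mu$ for $k\le2$. First, $T_0=n(n-1)/d\to2$.

Let $M_a=\int\hat\phi^{\otimes a}d\mu$ and let $V_ah=\int h\,\hat\phi^{\otimes a}d\mu$ for $h\in L^2(\mu)$. The operator $V_a^*V_a$ has kernel $\xi^a$, so its Hilbert–Schmidt norm is $O(n^{-a})$. It is scalar on each space of spherical harmonics and vanishes in odd degrees. The spaces of positive even degree have dimension at least $d$. Thus $V_a$ has norm $O(n^{-a/2})$, and norm $O(n^{-(a+1)/2})$ on functions of mean zero.

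With $a$ slots on one side and $b$ on the other, $M_{a+b}=V_aV_b^*$. Consequently,
$$
\|M_a\|\le Cn^{-a/2},\qquad\|M_{a+b}\|_{op}\le Cn^{-\frac{a+b}2},\qquad\|M_{a+b}-M_a\otimes M_b\|_{op}\le Cn^{-\frac{a+b}2-1}. \tag{7}
$$
Since $M_1=0$, any split that isolates one slot gains a factor $1/n$.

For $k\in\{1,2\}$, $T_k$ is the value at $Q'=Q$ of the chaos with tensor
$$
\frac{(-1/2)^k}{k!}\,n(n-1)\,M_{2k+2}\otimes I_K^{\otimes k}.
$$
The factors $I_K$ match the equation labels of the Gaussian slots $(1,2)$ and $(3,4)$. In a flattening, each contributes $1$ if it is cut and $\sqrt K$ otherwise. Subtract from $M_{2k+2}$ two copies of $M_{k+1}\otimes M_{k+1}$, arranged along the splits
$$
k=1:\ (Q,1\,|\,2,Q'),\ (Q,2\,|\,1,Q');\qquad k=2:\ (Q,1,2\,|\,3,4,Q'),\ (Q,3,4\,|\,1,2,Q').
$$
By (7), every flattening of the remainder has norm $O(n^{-k-1})$.

Call a split *special* if it is one of these two, or if it isolates $Q$ or $Q'$. For a special split the norm is $O(n^{-k-2})$. Indeed, (7) applies to $M_{2k+2}$ minus the matching product, if there is one. In a product that does not match, some factor is cut, and cutting a factor of order at most three isolates a slot.

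Hence the special flattenings of the full remainder tensor have norm $O(n^2n^{k/2}n^{-k-2})=O(n^{-1/2})$. For $k=1$ every split is special. For $k=2$ every other split cuts a factor $I_K$, and gives $O(n^2n^{1/2}n^{-3})=O(n^{-1/2})$. By (6), the remainders contribute $o_P(1)$ uniformly in $Q$.

It remains to evaluate the subtracted products. For $k=1$ they contribute
$$
-\frac{n(n-1)}{d^2}\sum_{j=1}^K\big(\langle A_j,Q\rangle^2-1\big),
$$
which is nonnegative for $Q\in\mathcal L$.

For $k=2$ they contribute the Wick square of $\langle Y,Q\rangle=\sum_j:\!\langle A_j,\Gamma A_j\rangle\!:$, where $\Gamma=-\frac12\sqrt{n(n-1)}\,M_3(Q,\cdot,\cdot)$. This square equals
$$
\langle Y,Q\rangle^2-4\sum_j\|\Gamma A_j\|^2+2K\operatorname{Tr}\Gamma^2 .
$$
For traceless $Q,B$ we have $\int(z^TQz)(z^TBz)^2d\mu=8\operatorname{Tr}(QB^2)/(n(n+2)(n+4))$, so $\|\Gamma\|_{op}\le Cn^{-2}$. Since $\sum_j\|A_j\|^2=O_P(n^3)$, the negative term is $o_P(1)$. ∎

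### C. The convex hull of the zeros

The bias $Y$ in (5) need not vanish. The second weight removes it, and an exponential factor moves the mean to a prescribed point.

**Lemma 6.** *Let $\kappa=O(1/n)$ be deterministic. Put $\theta=2\kappa d/\sqrt{n(n-1)}$ and $\nu'=e^{\theta f_0-\theta^2/2}\,w_{u_*,4}\,\mu$. Then $\nu'(1)=1+o_P(1)$ and*
$$
\big\|\tfrac12\nu_{u_*}(\phi)+\tfrac12\nu'(\phi)-\kappa A_0\big\|=o_P(1).
$$

*Proof.* Note that $\theta=O(1)$. Write the density of $(\nu_{u_*}+\nu')/2$ as $1+\theta f_0/2+r$. The first two terms have total mass $1$ and $\phi$-moment $\kappa A_0$. The remainder satisfies
$$
\mathrm E[r(y)r(z)]=\tfrac14\big(R_{00}+2R_{04}+e^{\theta^2\xi}R_{44}\big)-1-\tfrac14\theta^2\xi .
$$
By (3), only $|s|\le n^{1/8}$ matters. There, by (4), this expression equals
$$
\frac K{2n^2}(s^4-6s^2+5)+O\Big(\frac{1+s^8}{n^2}\Big).
$$
Hence $\mathrm E(\int r\,d\mu)^2\to0$. Since $\langle\phi(y),\phi(z)\rangle=n(s^2-1)$,
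$$
\mathrm E\Big\|\int r\phi\,d\mu\Big\|^2=\frac K{2n}\iint(s^6-7s^4+11s^2-5)+o(1).
$$
The average tends to $15-21+11-5=0$. Together with (5), this proves both claims. ∎

These lemmas lead to the central result of the section.

**Theorem 3.** *Let $1\le K\le n-1$ and let $\kappa=O(1/n)$ be deterministic. Let $\Delta\in\mathcal L$ be any random matrix with $\|\Delta-\kappa A_0\|=o_P(1)$. Then w.h.p. $\Delta\in\operatorname{conv}\phi(Z)$.*

*Proof.* By Lemma 2 and (5), $Z$ is nonempty w.h.p. Move each point of the sphere to a nearest point of $Z$, and let $\pi,\pi'$ be the normalised images of $\nu_{u_*},\nu'$. Lemma 2 also applies to $\nu'$, whose extra factor is independent and has mean one.

For $m\le4$, the size and the Lipschitz constant of $\phi^{\otimes m}$ are polynomial in $n$. Hence moving the points changes these moments by $o_P(1)$. By (5) and Lemmas 4 and 5, the centred variable $\tilde q=q-\pi(q)$ satisfies
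$$
\pi(\tilde q^2)\ge2-o_P(1),\qquad\pi(\tilde q^4)=O_P(1),
$$
uniformly over unit $Q\in\mathcal L$. By Hölder's inequality,
$$
\max_Z\tilde q\ \ge\ \tfrac12\pi(|\tilde q|)\ \ge\ \tfrac12\pi(\tilde q^2)^{3/2}\pi(\tilde q^4)^{-1/2}\ \ge\ \varrho,
$$
where $\varrho$ does not depend on $Q$ and $1/\varrho=O_P(1)$. Therefore $\operatorname{conv}\phi(Z)$ contains the ball of $\mathcal L$ with centre $\pi(\phi)$ and radius $\varrho$.

By Lemma 6, the matrix $2\Delta-\pi'(\phi)\in\mathcal L$ is at distance $o_P(1)$ from that centre. W.h.p. it lies in the hull, and $\Delta$ is the midpoint between it and $\pi'(\phi)$. ∎

## VI. Exactness and optimality

Theorem 3 will handle $N$ comparable to $n$. For smaller $N$, the matrix $X^*$ is too far from the identity, and we use a deterministic lemma. Its topological argument follows the index method for quadratic maps developed by Agrachev; see [23].

**Lemma 7.** *For every $\Lambda\ge1$ there is $\gamma>0$ with the following property. Let $\mathcal A\subset\mathbb S$ be a subspace of dimension $1\le K\le\gamma n$, with $\sqrt n\|A\|_{op}\le\Lambda\|A\|$ for all $A\in\mathcal A$. Then $I$ is a sum of matrices $zz^T$ over common zeros of $\mathcal A$.*

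*Proof.* Put $\delta=1/(4\Lambda)$ and $\gamma=4\delta^4$. Choose a basis with $\langle A_i,A_j\rangle=n\delta_{ij}$, and write $A(t)=\sum_jt_jA_j$ and $A[z]=(z^TA_jz)_j$. For unit $t$, the positive eigenvalues of $A(t)$ sum to at least $n/(2\Lambda)$. Hence at least $4\delta^2n$ of them exceed $\delta$.

We use the following selection principle. Let $H(\tau)$ be a Lipschitz family of symmetric matrices, indexed by a compact subset of the $K$-dimensional sphere, each with at least $K+1$ positive eigenvalues. Then there is a continuous unit vector $z(\tau)$ with $z(\tau)^TH(\tau)z(\tau)>0$. To see this, let $g$ be Gaussian and let $H_+$ be the positive part, which is also Lipschitz. The event $|H_+(\tau)g|\le\epsilon$ has probability $O(\epsilon^{K+1})$, while an $\epsilon$-net has $O(\epsilon^{-K})$ points. Thus $H_+(\tau)g$ almost surely never vanishes, and we normalise it.

By separation, it suffices to find, for each traceless $Q$, a vector $z\ne0$ with $A[z]=0$ and $z^TQz\ge0$.

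Suppose first that every $Q+A(t)$ has at least $K+1$ positive eigenvalues. Apply the selection to $\tau_0Q+A(t)$ on the hemisphere $\tau_0=\sqrt{1-|t|^2}$. The map $t\mapsto A[z(t)]$ satisfies $t^TA[z(t)]>0$ on $|t|=1$. By Brouwer's theorem it vanishes at an interior point, and there $z^TQz>0$.

Otherwise, replace $Q$ by some $Q+A(t)$ with at most $K$ positive eigenvalues, and let $T$ be their sum. A top unit eigenvector $y$ has $y^TQy\ge T/K$. Let $W$ be the orthogonal complement of $y$, of the vectors $A_jy$, and of the $\lceil\delta^2n\rceil$ lowest eigenvectors of $Q$. On $W$ we have $z^TQz\ge-T|z|^2/(\delta^2n)$.

For unit $t$, the restriction of $A(t)-\delta I$ to $W$ has at least $3\delta^2n-K-2\ge K+1$ positive eigenvalues. Select unit vectors $z(t)\in W$ with $t^TA[z(t)]>\delta$. Since $|A[y]|\le\Lambda$, the continuous map
$$
rt\mapsto A[y]+r(\Lambda/\delta)A[z(t)],\qquad0\le r\le1,
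$$
points outwards on the boundary of the unit ball, so it has a zero. We obtain $z\in W$ with $|z|^2\le\Lambda/\delta$ and $A[y+z]=0$. Finally,
$$
(y+z)^TQ(y+z)\ge\frac TK-\frac{T\Lambda}{\delta^3n}\ge0. \qquad∎
$$

The last ingredient describes the CI weights in the Gaussian ensemble. Put $v=(\sigma_j^{-1})_{j\le N}$ and $A_0=B(v/|v|)$.

**Lemma 8.** *The following statements hold w.h.p.*

1. *For fixed $L$ and $N\le Ln$, all weights are positive.*
2. *If $N\ge n+1$ and $\log N=o(n)$, more than $n$ weights are positive.*
3. *For fixed $\gamma>0$ and $\gamma n\le N\le n$, the matrix $\Delta=nX^*/\operatorname{Tr}X^*-I$ satisfies $\|\Delta-\kappa A_0\|=o(1)$, where $\kappa=-p/(|v|\sqrt{2n})=O(1/n)$.*

*Proof.* For weights $\lambda$, put $t_j=\sigma_j\lambda_j$ and $D=\sum_j\lambda_jS_j-I=B(t)/\sqrt{2n}$. Let $\Phi=J_p((I+D)^{-1})-J_p(I)$. Since $\operatorname{Tr}D=0$, (G1) gives
$$
c\|D\|^2\le\Phi\le C\|D\|^2,\qquad\Phi=\tfrac p2\|D\|^2\big(1+O(\|D\|_{op})\big). \tag{8}
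$$

For statement 1, fix $j$ and condition on the other matrices, assuming that they satisfy (G1) and (G2). Let $I+D$ be the CI optimum without estimate $j$, and let $X=(I+D)^{-p}$. If $\lambda_j^*=0$, then $S^*=I+D$, and (1) gives
$$
\frac{\sigma_j}{\sqrt{2n}}\langle X-I,B_j\rangle\le\langle X-I,D\rangle\le-c\|D\|^2 .
$$
The left side is a centred Gaussian of variance at most $C\|D\|^2/n$. By (G2), $\|D\|^2\ge cn/N\ge c/L$. The event therefore has probability at most $e^{-cn/L}$, and a union bound over $j$ applies.

For statement 2, (8) and (G2) show that $\Phi\ge c_1$ for all weights with at most $n$ nonzero entries. Uniform weights on $Ln$ estimates have $\Phi\le C_1/L$. Fix an integer $L>C_1/c_1$. This settles $N>Ln$, and statement 1 covers the remaining values.

For statement 3, every feasible $t$ satisfies $v^Tt=1$, and $t^\circ=v/|v|^2$ is feasible. Comparing costs in (8) gives $|t^*|\le C|t^\circ|=O(n^{-1/2})$. By (G2) and (G3), both points have $\|D\|=O(1)$ and $\|D\|_{op}=O(n^{-1/2})$. The second part of (8) now gives $|t^*|^2\le(1+o(1))|t^\circ|^2$. Hence
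$$
|t^*-t^\circ|^2=|t^*|^2-|t^\circ|^2=o(1/n),
$$
and (G2) gives $\|D^*-A_0/(|v|\sqrt{2n})\|=o(1)$. Finally, $\|X^*-I+pD^*\|\le C\|D^*\|_{op}\|D^*\|=o(1)$ and $\operatorname{Tr}X^*=n+O(1)$, which proves the claim. ∎

*Proof of Theorem 1.* The second statement follows from Lemma 8 and Proposition 2. By Proposition 1, a loose bound is neither exact nor optimal.

Let $N\le n$ and $K=N-1$. Take an orthonormal basis $t^1,\dots,t^K$ of $v^\perp$, and put $A_k=B(t^k)$. Then $A_0,\dots,A_K$ are independent standard Gaussian vectors of $\mathbb S$, and $A_1,\dots,A_K$ span the differences $S_i-S_j$. Every nonzero common zero of these $K$ forms is a multiple of a point of $\mathcal C$. By Lemma 8, w.h.p. all weights are positive, so (1) gives $\langle X^*,A_k\rangle=0$ for $k\ge1$.

Consider the span of the matrices $(X^*)^{1/2}A_k(X^*)^{1/2}$, $k\ge1$, which are traceless. By (G1)–(G3), it satisfies the norm condition of Lemma 7 with a constant $\Lambda$ that depends only on $\sigma_+$. Let $\gamma$ be the corresponding constant.

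If $N\le\gamma n$, Lemma 7 decomposes $I$. Multiplying by $(X^*)^{1/2}$ on both sides gives (2).

If $\gamma n<N\le n$, the matrix $\Delta$ of Lemma 8 belongs to $\mathcal L$ and satisfies the hypothesis of Theorem 3. Hence w.h.p. $X^*/\operatorname{Tr}X^*\in\operatorname{conv}\{zz^T:z\in Z\}$, which is again (2).

In both cases, Proposition 1 shows that CI is exact and optimal. ∎

## VII. Illustrative results

Three examples, which can be checked by hand, show the role of the certificate. Fix $0<\sigma<1$.

First, take $N=n$ and $S_j=(1-\sigma)I+\sigma n\,u_ju_j^T$, where the $u_j$ are the coordinate vectors. Then $S^*=I$, and the contact points are $(\pm1,\dots,\pm1)/\sqrt n$. Their second moment is $I/n$. Thus CI is exact and optimal, although it touches the intersection at only finitely many points.

Second, take $n=2$, $N=3$ and
$$
S_j=I+\sigma\begin{pmatrix}\cos\alpha_j&\sin\alpha_j\\ \sin\alpha_j&-\cos\alpha_j\end{pmatrix},\qquad\alpha_j=\frac{2\pi j}3 .
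$$
The weights are uniform and $S^*=I$. At the unit vector of angle $\omega$ the forms equal $1+\sigma\cos(2\omega-\alpha_j)$, and these three values never all agree. CI is loose, and $I/(1+\sigma/2)$ already covers $\mathcal F$.

Third, append to each of these three matrices a diagonal block $\frac12$, so that $N=n=3$. Now $S^*=\operatorname{diag}(1,1,\frac12)$, and all contact points lie on the third axis. Condition (2) fails, so CI is neither exact nor optimal. Hence $N\le n$ is not sufficient for every instance.

The third example also separates (2) from the test of [10]. That test maximises $\operatorname{Tr}X$ subject to $X\succeq0$ and $\operatorname{Tr}(XS_j)\le1$. It accepts if the maximiser has rank one and $\operatorname{Tr}(X)\lambda_{\min}(S^*)=1$. Here the unique maximiser is $2u_3u_3^T$, so the test accepts. It correctly identifies the longest axis, but the trace of the bound is not minimal.

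## VIII. Conclusions

This paper has located the point at which Covariance Intersection stops being optimal in a Gaussian ensemble. With high probability in large dimension, up to $n$ estimates are fused with the least-cost covariance bound that any rule can guarantee. With $n+1$ or more estimates, and subexponentially many, the bound no longer touches the intersection and can be shrunk. For arbitrary data, exactness has a complete certificate, but deciding whether it exists is $\exists\mathbb R$-complete. Two questions remain open: whether the same threshold holds for non-Gaussian ensembles, and whether the certificate can be found efficiently when $N$ is close to $n$.
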